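# Universal Coding Redundancy for Noisy Data: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shamir, Tjalkens, and Willems showed that passing data through a known channel raises the maximin redundancy of universal compression by less than one bit per block. We prove this theorem by one application of the inequality between the geometric and arithmetic means, followed by a cancellation. The proof gives the strict inequality, with integer code lengths, for every source class and every channel on finite alphabets. It invokes neither the redundancy-capacity theorem nor a data processing inequality. We then show that the same cancellation proves their lower bounds on the redundancy of noisy memoryless sources, without sphere packing and with an explicit bound on the exceptional set at every block length.**

## I. Introduction

A universal code pays for not knowing its source, and the excess of its length over the entropy is its redundancy (see, e.g., [5], [10]). Suppose that the encoder sees the data only after it has crossed a known channel, such as a sensor with calibrated error rates. The entropy may then go up or down. The main theorem of Shamir, Tjalkens, and Willems [12, Theorem 1] states that the maximin redundancy does not go up, apart from less than one bit per block lost in rounding code lengths. This paper gives a shorter proof of that theorem.

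The proof in [12] converts redundancy into mutual information by Davisson's redundancy-capacity theorem [5], applies data processing along two Markov chains, and converts back. The shortest alternative we know is folklore. One expresses redundancy as a relative entropy, passes the coding distribution through the channel, invokes the data processing inequality for relative entropy, and rounds the lengths. The work then lies in the invoked inequality, which is usually derived from the log-sum inequality at each output, or from the chain rule [3]. For deterministic channels and unrounded lengths, the corresponding monotonicity of the minimax redundancy is recorded in [1, Sec. 4.2].

We use the same code as the folklore argument, but evaluate it directly. The change in redundancy is the mean logarithm of one ratio. In the mean of the ratio itself, the unknown probability of the clean sequence cancels, and only the rounding factor remains. A single line thus replaces the passage to relative entropy, the data processing inequality together with its proof, and the separate rounding estimate.

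This streamlines the folklore argument and is not a new principle. Bounding the mean logarithm of a likelihood ratio by the logarithm of its mean is the textbook proof that relative entropy is nonnegative [3]. The corresponding exponential form of data processing appears in statistical physics as a fluctuation theorem for mismatch cost [8].

The saving is larger for the lower bounds in [12, Theorems 2–4 and 5a–b]. Their proofs are outlined there using sphere packing from [11], decoding error estimates, and the weak and strong [9] redundancy-capacity theorems. We obtain all of them from the same cancellation. The idea of combining the mean square error of an estimator with a Gaussian density comes from the entropy-based converses in [4] and [6], and exponentially small exceptional sets appear in [9]. The remaining results of [12] (Theorems 5c, 6, and 7) are not considered here.

Section II fixes the notation. Section III proves the main theorem. Section IV, which can be read independently of Section III, proves the lower bounds.

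## II. Notation and Setting

Fix a block length $n$ and finite alphabets $\mathcal X$ and $\mathcal Y$ of sizes $k$ and $m$. We write $x\in\mathcal X^n$ and $y\in\mathcal Y^n$ for whole sequences, and $X,Y$ for random ones. Logarithms are to base 2.

The class $\Lambda$ is any nonempty family of distributions $P_\theta$ on $\mathcal X^n$, and $W(y|x)$ is any known channel. Neither is assumed memoryless before Section IV. A source $\theta$ induces the noisy source $\psi$ given by
$$P_\psi(y)\triangleq\sum_x P_\theta(x)W(y|x),$$
and $\Xi$ is the class of all induced sources. Since the channel is fixed, we omit the conditioning on it that is displayed in [12]. Sequences $y$ that no input can produce need no codewords and are discarded.

A *code* is a prefix code, identified with its integer length function $L$. The possible length functions are those satisfying Kraft's inequality $\sum_x2^{-L(x)}\le1$. The per-symbol redundancy is
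$$R_n(L,\theta)\triangleq\frac1n\{E_\theta L(X)-H_\theta[X]\}=\frac1nE_\theta\log\left[2^{L(X)}P_\theta(X)\right],\tag{1}$$
and the *maximin* redundancy is
$$R_n^-(\Lambda)\triangleq\sup_w\min_L\int_\Lambda R_n(L,\theta)\,w(d\theta),\tag{2}$$
where $w$ ranges over priors. The same definitions apply to $\Xi$.

Two routine reductions apply to (2).

*Finitely many codes suffice.* Contracting the nodes of a code tree that have only one child lengthens no codeword. Hence the minimum may be restricted to the finite set $\mathcal L$ of codes whose lengths are all below $k^n$. The same reasoning applies to codes for $Y$.

*Finitely supported priors suffice.* A prior now enters (2) only through the mean of a bounded random vector of finite dimension, and such a mean is a convex combination of finitely many values of the vector. In particular, a prior on $\Xi$ may be taken to be the image of a prior on $\Lambda$, by choosing one preimage for each point of its support.

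Our tool is the inequality between the geometric and arithmetic means: if $Z>0$ and $\log Z$ is bounded, then
$$2^{E\log Z}\le EZ.\tag{3}$$
It follows by taking expectations in $\ln t\le t-1$ with $t=Z/EZ$.

## III. The Maximin Upper Bound

*Theorem 1 ([12, Theorem 1]):* For every class $\Lambda$, every known channel, and every $n$,
$$R_n^-(\Xi)<R_n^-(\Lambda)+\frac1n.\tag{4}$$

*Corollary 1 (cf. [12, Corollary 1]):* There is a code $L^*$ such that, for every $\psi\in\Xi$,
$$R_n(L^*,\psi)<R_n^-(\Lambda)+\frac1n.\tag{5}$$

*Proof of Theorem 1:* Given a code $L$ for the clean data, put
$$q(y)\triangleq\sum_x2^{-L(x)}W(y|x),\qquad L'(y)\triangleq\lceil-\log q(y)\rceil.$$
Since $\sum_yq(y)\le1$, the function $L'$ is a code for the noisy data. Its rounding factor $c_L\triangleq\max_y2^{L'(y)}q(y)$ is less than 2. For every source $\theta$,
$$2^{\,n[R_n(L',\psi)-R_n(L,\theta)]}\overset{(a)}{\le}E_\theta\left[\frac{2^{L'(Y)}P_\psi(Y)}{2^{L(X)}P_\theta(X)}\right]\overset{(b)}{\le}\sum_yP_\psi(y)\,2^{L'(y)}q(y)\le c_L.\tag{6}$$
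Step (a) is (3), by (1). In step (b), the pair $(x,y)$ has probability $P_\theta(x)W(y|x)$, so $P_\theta(x)$ cancels, and the remaining sum over $x$ with $P_\theta(x)>0$ is at most $q(y)$.

Let $c\triangleq\max_{L\in\mathcal L}c_L<2$. By (6), $R_n(L',\psi)\le R_n(L,\theta)+(\log c)/n$ for all $L\in\mathcal L$ and all $\theta$. Average over a prior, choose $L$ optimal for that prior, and take the supremum over priors. This gives $R_n^-(\Xi)\le R_n^-(\Lambda)+(\log c)/n$, and $\log c<1$. ∎

In [12, eq. (18)], $L^*$ is taken to be a code whose largest redundancy equals $R_n^-(\Xi)$. For such a code, (5) is immediate from (4). With integer lengths, however, such a code need not exist. For $n=1$ and the class of all ternary sources, the maximin redundancy is $5/3$, while every code has redundancy at least 2 for some source. We therefore prove the corollary without this assumption.

*Proof of Corollary 1:* We use the minimax theorem for games in which one player has finitely many strategies [2], [7]. It states that if $\mathcal L$ is finite and $f$ is bounded on $\mathcal L\times\Lambda$, then some distribution $\pi$ on $\mathcal L$ satisfies
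$$\sup_\theta\sum_L\pi(L)f(L,\theta)=\sup_w\min_L\int f(L,\theta)\,w(d\theta),$$
where $w$ ranges over finitely supported priors.

Take $f=R_n$ and $\ell\triangleq\sum_L\pi(L)L$. The real-valued function $\ell$ satisfies Kraft's inequality by (3). Since (1) is affine in $L$, we have $R_n(\ell,\theta)\le R_n^-(\Lambda)$ for all $\theta$. The derivation of (6) did not use that $L$ is integer-valued. Applied to $\ell$, it gives a code $L^*\triangleq\ell'$ that satisfies (5). ∎

The term $1/n$ in (4) is needed even for memoryless sources. Let $n=1$ and let $\Lambda$ consist of all binary sources, so that $R_1^-(\Lambda)=1$. Take an erasure channel with erasure probability $0<\alpha\le1/3$. The uniform prior on the two deterministic sources gives $R_1^-(\Xi)\ge(3+\alpha)/2-h(\alpha)$, where $h$ is the binary entropy. This bound tends to $3/2$ as $\alpha\to0$.

## IV. Lower Bounds on the Redundancy

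We now turn to conditions under which noise leaves the redundancy essentially unchanged. We first prove one bound for every block length and derive the asymptotic statements of [12] from it. We then apply it to specific channels.

### A. Redundancy Bounds

Let $\Lambda$ be the class of all i.i.d. sources over $k\ge2$ letters, and let $d\triangleq k-1$. Let the channel be memoryless, with an $m\times k$ transition matrix $\mathbf P=[\mathbf p_1,\ldots,\mathbf p_k]$. Write $\tilde\theta\in\mathbb R^d$ for the first $d$ letter probabilities of the source. The letter distribution of the noisy source is
$$\psi=\mathbf p_k+\mathbf Q\tilde\theta,\qquad\mathbf Q\triangleq[\mathbf p_1-\mathbf p_k,\ldots,\mathbf p_d-\mathbf p_k].$$
We assume that, for some $\lambda>0$,
$$\|\mathbf Q\mathbf u\|^2\ge\lambda\|\mathbf u\|^2\quad\text{for all }\mathbf u\in\mathbb R^d.\tag{7}$$
The map $\tilde\theta\mapsto\psi$ is then affine and injective. Hence the uniform prior $\mu$ on $\Xi$ is the image of the uniform distribution of $\tilde\theta$ on the simplex, whose density is $d!$.

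*Theorem 2:* Assume (7), and put
$$b\triangleq\frac d{2n}\log\frac{\lambda n}{2\pi ed}.$$
For every $n$ and every code $L$ for the noisy data,
$$\int_\Xi2^{-nR_n(L,\psi)}\,\mu(d\psi)\le2^{-nb}.\tag{8}$$
Consequently, $R_n^-(\Xi)\ge b$, and for every $t>0$,
$$\mu\{\psi:R_n(L,\psi)<b-t/n\}\le2^{-t}.\tag{9}$$

*Corollary 2 ([12, Theorems 2–4]):* Fix $\varepsilon'>\varepsilon>0$. Let $\mathbf M$ be one of $\mathbf P^T\mathbf P$, $\mathbf Q^T\mathbf Q$, or $\mathbf Q_j^T\mathbf Q_j$, where $\mathbf Q_j$ is $\mathbf Q$ without its $j$th row. Suppose that $\mathbf M-\lambda\mathbf I$ is positive semidefinite for some $\lambda>n^{-\varepsilon/2}$, or equivalently, that the least eigenvalue of $\mathbf M$ exceeds $n^{-\varepsilon/2}$. Then, for all large $n$,
$$R_n^-(\Xi)\ge\frac{k-1}{2n}\log\frac{n^{1-\varepsilon'}}{k-1}.\tag{10}$$
For every code $L$, the same lower bound holds for $R_n(L,\psi)$ outside a set of $\mu$-measure $o(1)$. The alphabets and the channel may vary with $n$.

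*Proof of Theorem 2:* Let $\hat\psi$ be the empirical letter distribution of $y$, and let
$$\hat\theta(y)\triangleq(\mathbf Q^T\mathbf Q)^{-1}\mathbf Q^T(\hat\psi-\mathbf p_k)$$
be the least squares estimate of $\tilde\theta$. The vector $\mathbf Q(\hat\theta-\tilde\theta)$ is an orthogonal projection of $\hat\psi-\psi$. Therefore (7) gives
$$\lambda E_\psi\|\hat\theta-\tilde\theta\|^2\le E_\psi\|\hat\psi-\psi\|^2=\sum_{j=1}^m\frac{\psi_j(1-\psi_j)}n\le\frac1n.\tag{11}$$

Let $g_y$ be the Gaussian density on $\mathbb R^d$ with mean $\hat\theta(y)$ and covariance $s\mathbf I$, where $s\triangleq1/(\lambda nd)$. By (11), $E_\psi\log g_Y(\tilde\theta)\ge-\frac d2\log(2\pi es)$. Hence
$$(2\pi es)^{-d/2}\,2^{-nR_n(L,\psi)}\overset{(a)}{\le}E_\psi\left[\frac{g_Y(\tilde\theta)}{2^{L(Y)}P_\psi(Y)}\right]\overset{(b)}{\le}\sum_y2^{-L(y)}g_y(\tilde\theta).\tag{12}$$
As in (6), step (a) is (3), and in step (b) the source probability cancels.

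By Kraft's inequality, the right side of (12) has integral at most 1 over $\tilde\theta\in\mathbb R^d$. Its mean under $\mu$ is thus at most $d!\le d^d$. Since $d^d(2\pi es)^{d/2}=2^{-nb}$, this proves (8).

Applying (3) to (8) gives $\int R_n(L,\psi)\,\mu(d\psi)\ge b$ for every $L$, so $R_n^-(\Xi)\ge b$. Applying Markov's inequality to (8) gives (9). ∎

*Proof of Corollary 2:* Each choice of $\mathbf M$ implies (7). For $\mathbf Q^T\mathbf Q$ the two conditions coincide. For $\mathbf Q_j^T\mathbf Q_j$, use $\|\mathbf Q\mathbf u\|\ge\|\mathbf Q_j\mathbf u\|$. For $\mathbf P^T\mathbf P$, use $\mathbf Q\mathbf u=\mathbf P\mathbf z$, where $\mathbf z\triangleq(u_1,\ldots,u_d,-\sum_iu_i)^T$ satisfies $\|\mathbf z\|\ge\|\mathbf u\|$.

The right side of (10) equals $b-t/n$ with
$$t=\frac d2\log\frac{\lambda n^{\varepsilon'}}{2\pi e}.$$
Since $\lambda n^{\varepsilon'}>n^{\varepsilon'-\varepsilon/2}$, we have $t\to\infty$, and Theorem 2 gives both claims. ∎

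### B. Examples

*1) The Symmetric Channel:* Suppose that a letter is kept with probability $1-\alpha$ and is otherwise replaced by one of the other letters, chosen uniformly. Then $\mathbf Q_k=v\mathbf I$, where $v\triangleq1-\alpha-\alpha/(k-1)$. For $v\ne0$, condition (7) holds with $\lambda=v^2$. Taking $t=\frac d2\log\frac{n^{\varepsilon'}}{2\pi e}$ in Theorem 2 gives, for large $n$, the lower bound
$$\frac{k-1}{2n}\log\frac{v^2n^{1-\varepsilon'}}{k-1},$$
both for the maximin redundancy and for most sources. This is [12, Theorem 5a–b]. For $v=0$ that bound is vacuous.

*2) Binary Input Channels:* If $k=2$ and $\mathbf p_1\ne\mathbf p_2$, then (7) holds with $\lambda=\|\mathbf p_1-\mathbf p_2\|^2$. For every output alphabet and every $n$, we obtain
$$R_n^-(\Xi)\ge\frac1{2n}\log\frac{n\|\mathbf p_1-\mathbf p_2\|^2}{2\pi e}.$$

## V. Summary and Conclusions

The main theorem of [12] reduces to the single line (6), in which a geometric mean is bounded by an arithmetic mean and the clean source probability cancels. This line converts any code for clean data into a code for noisy data whose block redundancy exceeds the original by less than one bit, for all sources simultaneously. The same calculation with a Gaussian density in the numerator gives the lower bounds of [12], both for the maximin redundancy and for most sources.
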